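# THE EVALUATION COMPLEXITY OF A DUAL DIFFERENTIABLE EXACT PENALTY FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Han and Mangasarian replace a strongly convex program by the maximization of a differentiable penalty function with a finite parameter $\gamma$. We determine the worst-case cost of this replacement for deterministic methods that see the objective only through that penalty function. The constraints are linear, the objective has Hessian eigenvalues in $[\nu,K]$, and $\gamma>1/\nu$ is fixed. No bound is placed on the dimension or on third derivatives. Let $\kappa=K/\nu$. For large $\kappa$, the number of evaluations necessary and sufficient to reduce the objective error by a factor $\varepsilon\le 1/2$ is

$$\bigl(1+O(\kappa^{-1/6})\bigr)\,\frac{\kappa}{4}\,\frac{\gamma K-1}{\gamma\nu-1}\,\ln\frac1\varepsilon .$$

This is at least of order $\kappa^2\ln(1/\varepsilon)$, compared with $\sqrt\kappa\ln(1/\varepsilon)$ for the original program. The lower bound holds even if every derivative of the penalty function is supplied, and a gradient method with constant stepsize attains it asymptotically. We also show that for $\kappa\ge10$ the gradient projection algorithm of Han and Mangasarian has no uniform convergence rate on this class, even with four variables and one constraint.

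AMS Subject Classifications: 90C25, 90C30, 90C60

Key Words: Exact penalty functions, Wolfe dual, oracle complexity, lower bounds, gradient projection

## 1. Introduction

A differentiable exact penalty function allows a constrained problem to be handed to a general method for smooth optimization. Han and Mangasarian [5] obtain such a function from the Wolfe dual by subtracting $\frac\gamma2\|\nabla_xL\|^2$ from the Lagrangian $L$. Suppose that the data are convex and twice continuously differentiable, that the objective is strongly convex with modulus $\nu$, and that $\gamma>1/\nu$. Their Theorem 4 shows that every stationary point of the penalty problem then yields the solution. They suggest applying fast smooth methods to this function, and their Theorem 5 establishes convergence of a gradient projection algorithm, without a rate. We ask what rates can be added to these results.

The obstacle is already visible without constraints. The penalty function of an objective $f$ is then

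$$Tf:=f-\frac\gamma2\|\nabla f\|^2,\qquad\text{with}\qquad \nabla(Tf)=-(\gamma\nabla^2f-I)\nabla f .$$

Let the eigenvalues of $\nabla^2 f$ lie in $[\nu,K]$, where $0<\nu<K$, and define

$$\kappa:=\frac K\nu,\qquad \alpha:=\gamma\nu-1,\qquad \beta:=\gamma K-1,\qquad c:=\frac\beta\alpha,\qquad Q:=\kappa c. \tag{1}$$

Note that $c>\kappa$, so $Q>\kappa^2$. If $f$ is quadratic, then $Tf$ is a concave quadratic with condition number at most $Q$, and Chebyshev iteration needs $O(\sqrt Q\ln(1/\varepsilon))$ gradients. For general $f$, however, the Hessian can be altered at finitely many points with almost no change in $f$ or $\nabla f$. The factor $\gamma\nabla^2f-I$ can therefore act as a preconditioner that an opponent chooses afresh at every evaluation.

We show that this prevents acceleration. For linearly constrained programs, the worst-case number of evaluations is asymptotic to $\frac14Q\ln(1/\varepsilon)$ as $\kappa\to\infty$ (Corollary 1). By contrast, $O(\sqrt\kappa\ln(1/\varepsilon))$ gradients of $f$ and projections solve the original program [8]. The result concerns deterministic methods that learn about $f$ only from the penalty function with one fixed $\gamma$, in problems of sufficiently large dimension. As in Theorems 4 and 5 of [5], no uniform bound on third derivatives is assumed.

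The quadratic examples of classical complexity theory [7,8] cannot give more than order $\sqrt Q\ln(1/\varepsilon)$ here. Yue, Fang and Lin [10] rule out acceleration for general smooth functions satisfying the Polyak–Łojasiewicz inequality, but their examples are not required to be penalty functions of convex programs. The closest work concerns perturbed gradients. Knyazev and Lashuk [6] show that variable preconditioning can reduce conjugate gradient methods to steepest descent. Vasin and Gasnikov [9] show, for methods satisfying a linear span condition, that relative gradient errors much larger than $1/\ln\kappa$ exclude the accelerated rate. In both works the perturbation is imposed from outside. Ours must come from the Hessian of the objective itself, and must be consistent with exact values and all higher derivatives of the penalty function. We obtain the sharp leading constant with no span condition.

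Several tools are borrowed. The adaptive choice of an orthonormal basis is due to Nemirovsky and Yudin [7]. Arjevani and Shamir [1] modify a function near the evaluation points so that higher derivatives reveal nothing; see also [4]. The relation between angles and condition numbers of preconditioners appears in [6, Section 2]. Our upper bound adapts the usual descent estimate for gradients with relative error, a setting analyzed sharply for exact line search in [2]. The new ingredients are the quadratic of Lemma 1, the realization of prescribed local data by a true penalty function in Lemma 2, and the example of Theorem 3.

Section 2 proves the matching bounds. Section 3 shows that the line search algorithm of [5] can be arbitrarily slow in a fixed dimension.

We use Euclidean norms and the superscript $T$ for transposition. The vector $u_+$ is the componentwise positive part of $u$. On any Euclidean space, $\mathcal F$ denotes the class of $C^2$ functions whose Hessian eigenvalues lie in $[\nu,K]$ everywhere. A symmetric matrix is called *admissible* if its eigenvalues lie in the open interval $(\nu,K)$. The parameter $\gamma>1/\nu$ is fixed throughout.

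## 2. The Linearly Constrained Problem

Let $f\in\mathcal F$, let $A$ be an $m\times n$ matrix, and consider

$$\underset{x\in R^n}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad Ax\le b. \tag{2}$$

We place a known feasible point at the origin, so that $b\ge0$, and write $f^*$ for the optimal value. With $L(x,u):=f(x)+u^T(Ax-b)$, the penalty problem of [5] is

$$\underset{x\in R^n,\ u\ge0}{\text{maximize}}\quad \theta(x,u):=L(x,u)-\frac\gamma2\|\nabla_xL(x,u)\|^2 . \tag{3}$$

Its partial gradients are

$$\nabla_x\theta=-(\gamma\nabla^2f(x)-I)\nabla_xL,\qquad \nabla_u\theta=Ax-b-\gamma A\nabla_xL . \tag{4}$$

An *evaluation* at $x$ returns the germ of $\theta$ along $\{x\}\times R^m$. That is, two objectives give the same answer exactly when their penalty functions agree on $U\times R^m$ for some neighborhood $U$ of $x$. The answer includes the value and all existing derivatives of $\theta$ at $(x,u)$, for every $u$.

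An *$N$-evaluation method* knows $A,b,\nu,K,\gamma$. It evaluates at $N$ points of $R^n$ and then returns a feasible point $\hat x$. Each of these points may be an arbitrary deterministic function of the preceding answers. Only evaluations are counted.

We begin with a method that uses first derivatives alone. Let $Y$ be the null space of $A$, let $\Pi$ be the orthogonal projector onto $Y$, and let $\Pi':=I-\Pi$.

**Algorithm 1** (Constant stepsize method for (2))

Set $x^0=0$. Given a feasible $x^i$, evaluate at $x^i$ and proceed as follows.

(i) Obtain $A\nabla f(x^i)$ from $\nabla_u\theta(x^i,0)$ by (4). This determines $\Pi'\nabla f(x^i)$.

(ii) Let $x^i+d$ be the projection of $x^i-\Pi'\nabla f(x^i)/K$ onto the feasible set. Take a multiplier $u\ge0$ of this projection, scaled so that

$$Kd+\Pi'\nabla f(x^i)+A^Tu=0,\qquad u^T(A(x^i+d)-b)=0. \tag{5}$$

(iii) Set

$$x^{i+1}=x^i+d+\frac{2}{K(\alpha+\beta)}\,\Pi\nabla_x\theta(x^i,u).$$

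Without constraints this is gradient ascent on $\theta$ with a constant stepsize.

**Theorem 1** (Upper bound)

For every $f\in\mathcal F$, the iterates of Algorithm 1 are feasible and satisfy

$$f(x^N)-f^*\le\Bigl(1-\frac{4c}{\kappa(c+1)^2}\Bigr)^N(f(0)-f^*).$$

**Proof**

Write $x=x^i$, $r=\nabla_xL(x,u)$ and $w=r+2\nabla_x\theta(x,u)/(\alpha+\beta)$. The eigenvalues of $\gamma\nabla^2f(x)-I$ lie in $[\alpha,\beta]$, so (4) gives

$$\|w\|\le\frac{c-1}{c+1}\|r\|.$$

By (5) we have $d=-\Pi'r/K$. The whole step is therefore $\Delta:=x^{i+1}-x=(\Pi w-r)/K$. Since $A\Delta=Ad$, the new point is feasible and $u^TA\Delta=u^T(b-Ax)\ge0$. Hence

$$\begin{aligned}
f(x)-f(x^{i+1})&\ge u^TA\Delta-r^T\Delta-\frac K2\|\Delta\|^2\\
&=u^T(b-Ax)+\frac{\|r\|^2-\|\Pi w\|^2}{2K}\\
&\ge\frac{4c}{\kappa(c+1)^2}\Bigl(u^T(b-Ax)+\frac{\|r\|^2}{2\nu}\Bigr).
\end{aligned}$$

Weak duality and strong convexity give

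$$f^*\ge\min_yL(y,u)\ge L(x,u)-\frac{\|r\|^2}{2\nu}.$$

Thus $u^T(b-Ax)+\|r\|^2/(2\nu)\ge f(x)-f^*$, and the result follows by induction. □

For large $\kappa$, the factor in Theorem 1 is approximately $1-4/Q$. To show that the constant $4$ cannot be increased, define

$$\omega:=1-\frac4Q\bigl(1+20\kappa^{-1/6}\bigr),\qquad \tau:=\frac{c-1}{2\sqrt c}. \tag{6}$$

Here $\tau$ is the tangent of the largest angle through which a positive definite matrix of condition number $c$ can turn a vector. We need a quadratic whose gradient, at every point supported on the first $k-1$ coordinates, lies within this angle of the span of the first $k$ coordinates.

**Lemma 1** (A quadratic that reveals one coordinate at a time)

Let $\kappa\ge4096$ and let $D$ be a positive integer. There is a quadratic $h$ on $R^D$ with admissible Hessian, $\min h=0$ and $h(0)>0$, which has the following property. Let $1\le k\le D$, let $\xi_j=0$ for all $j\ge k$, and split $\nabla h(\xi)=(g',g'')$ with $g'\in R^k$. Then

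$$\|g''\|<\tau\|g'\|\qquad\text{and}\qquad h(\xi)\ge\frac{\omega^{k-1}-\omega^D}{1-\omega^D}\,h(0). \tag{7}$$

**Proof**

Put

$$s=\kappa^{-1/6}\le\tfrac14,\qquad R=\frac{\sqrt\kappa}{1+s^4},\qquad \sigma=1-s^4,\qquad \rho=1-\frac{s^4}{R},\qquad q=\sqrt\omega .$$

We have $1<R<s^{-3}$ and

$$1-q\le1-\omega\le24s^{12}<s^7<1-\rho.$$

Thus $0<\sigma<\rho<q<1$. Let $S$ be the $D\times D$ matrix with ones just below the diagonal and zeros elsewhere. Define

$$G=(I-\sigma S)^{-1}(I-\rho S),\qquad p=(q,q^2,\dots,q^D)^T,\qquad h(\xi)=\frac\mu2\|G^T\xi+p\|^2 .$$

We first choose $\mu>0$. If $\psi$ is analytic on the closed unit disc, then $\psi(S)$ is a compression of multiplication by $\psi$ on $L^2$ of the unit circle. Hence $\|\psi(S)\|\le\max_{|z|=1}|\psi(z)|$. On that circle, $|1-\rho z|^2/|1-\sigma z|^2$ is a linear fractional function of $\operatorname{Re}z$, so its extreme values occur at $z=\pm1$. It follows that

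$$\|G^{-1}\|\le\frac{1-\sigma}{1-\rho}=R,\qquad \|G\|\le\frac{1+\rho}{1+\sigma}<\frac2{2-s^4}\le1+s^4 .$$

The condition number of $GG^T$ is therefore less than $\kappa$, and we choose $\mu$ so that $\mu GG^T$ is admissible. Since $G$ is invertible, $\min h=0$.

Let $\eta=G^T\xi+p$. Because $G^T$ is upper triangular,

$$\eta_j=q^j\qquad\text{for } j\ge k. \tag{8}$$

Summing the squares of these components proves the second inequality of (7).

The first inequality is unaffected by the factor $\mu$, so we prove it for $g=(g',g''):=G\eta$. The matrix

$$G^{-1}=I+(\rho-\sigma)\sum_{j\ge1}\rho^{j-1}S^j$$

is lower triangular, and the squared norm of each row is at most

$$1+\frac{(\rho-\sigma)^2}{1-\rho^2}\le1+\frac{s^8}{1-\rho}=1+s^4R\le1+s.$$

Row $k$ of $\eta=G^{-1}g$ now gives

$$q^k\le\sqrt{1+s}\,\|g'\|. \tag{9}$$

In particular $g'\ne0$. Next, $(I-\sigma S)g=(I-\rho S)\eta$ and (8) give $g_j=\sigma g_{j-1}+(q-\rho)q^{j-1}$ for $j>k$. Thus

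$$g_{k+i}=\sigma^ig_k+(q-\rho)q^k\sum_{l=0}^{i-1}\sigma^{i-1-l}q^l,\qquad 1\le i\le D-k.$$

The sum is the convolution of a sequence of $\ell^1$ norm $1/(1-\sigma)$ with a sequence of $\ell^2$ norm $1/\sqrt{1-\omega}$. Since $0<q-\rho<1-\rho$, we obtain

$$\|g''\|\le\frac{|g_k|}{\sqrt{1-\sigma}}+\frac{q^k}{R\sqrt{1-\omega}} .$$

Insert (6) and (9), and use $(1-\sigma)^{-1/2}=s\sqrt\kappa<s\sqrt c$. This yields

$$\|g''\|\le\frac{\sqrt c}2\Bigl(2s+(1+s^4)\sqrt{\frac{1+s}{1+20s}}\Bigr)\|g'\|. \tag{10}$$

On $[0,\frac14]$, the function $(1+s)(1+s^4)^2(1-2s-s^6)^{-2}$ is convex, being a product of positive increasing convex functions. Its value is $1$ at $0$ and less than $6$ at $\frac14$, so it is at most $1+20s$. The parenthesis in (10) is consequently at most $1-s^6=1-1/\kappa<1-1/c$. This proves (7). □

The next lemma converts a choice of preconditioner into an actual objective. Part (b) ensures that higher derivatives of the penalty function carry no information.

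**Lemma 2** (Local modification of the penalty function)

Let $f_0$ be a quadratic with admissible Hessian, let $y_0$ be a point, let $g=\nabla f_0(y_0)$, and let $H$ be admissible. Consider functions $\varphi$ that are $C^\infty$ near $y_0$ and satisfy

$$\varphi(y_0)=f_0(y_0),\qquad\nabla\varphi(y_0)=g,\qquad\nabla^2\varphi(y_0)=H. \tag{11}$$

(a) There are smooth functions $\chi_\delta$, equal to $1$ near $y_0$ and to $0$ for $\|y-y_0\|\ge\delta$, with the following property. For each such $\varphi$, the function $f_\delta:=f_0+\chi_\delta(\varphi-f_0)$ belongs to $\mathcal F\cap C^\infty$ for all small $\delta>0$, and $Tf_\delta\to Tf_0$ uniformly as $\delta\to0$.

(b) If $g\ne0$, then $\varphi$ can be chosen so that, near $y_0$,

$$T\varphi(y)=\ell(y):=Tf_0(y_0)-g^T(\gamma H-I)(y-y_0).$$

**Proof**

(a) Take a smooth $\chi:R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. With $r=\|y-y_0\|$ and $\delta<1/e$, put $\chi_\delta(y)=\chi(\ln r/\ln\delta)$ and $\chi_\delta(y_0)=1$. Then

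$$\|\nabla\chi_\delta\|=O\Bigl(\frac1{r|\ln\delta|}\Bigr),\qquad\|\nabla^2\chi_\delta\|=O\Bigl(\frac1{r^2|\ln\delta|}\Bigr).$$

By (11), $\varphi-f_0=O(r^2)$ and $\nabla(\varphi-f_0)=O(r)$. For $r\le\delta$ we therefore have

$$\nabla^2f_\delta=(1-\chi_\delta)\nabla^2f_0+\chi_\delta H+O(\delta)+O(1/|\ln\delta|).$$

The eigenvalues of the convex combination lie in a fixed compact subinterval of $(\nu,K)$, so $f_\delta\in\mathcal F$ for small $\delta$. Moreover, $f_\delta-f_0$ and its gradient are $O(\delta)$ and vanish outside the ball. This gives the uniform convergence.

(b) Use coordinates $y=y_0+tg/\|g\|+w$ with $w\perp g$, and consider the initial value problem

$$\frac{\partial\varphi}{\partial t}=\Bigl(\frac2\gamma(\varphi-\ell)-\|\nabla_w\varphi\|^2\Bigr)^{1/2},\qquad\varphi|_{t=0}=f_0(y_0)+\tfrac12w^THw. \tag{12}$$

The Cauchy–Kovalevskaya theorem [3, Section 4.6] states that a problem $\partial_t\varphi=\Phi(t,w,\varphi,\nabla_w\varphi)$ with analytic initial data has a local analytic solution, provided $\Phi$ is analytic near the initial values of its arguments. At $y_0$ the radicand in (12) equals $\|g\|^2>0$, so the theorem applies.

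The solution satisfies $T\varphi=\ell$, $\varphi(y_0)=f_0(y_0)$ and $\nabla\varphi(y_0)=g$. Differentiating $T\varphi=\ell$ at $y_0$ gives $\nabla^2\varphi(y_0)g=Hg$. By the initial condition, $\nabla^2\varphi(y_0)$ and $H$ also define the same quadratic form on $g^\perp$. Both matrices are symmetric, so they are equal. □

We can now prove the main result.

**Theorem 2** (Lower bound for all deterministic methods)

Let $\kappa\ge4096$, let $D>N\ge0$ be integers, and let $A$ and $b\ge0$ be any data with $\dim Y\ge D+N+1$. For every $N$-evaluation method there is an $f\in\mathcal F\cap C^\infty$ for which the output satisfies

$$f(\hat x)-f^*\ge\frac{\omega^N-\omega^D}{1-\omega^D}\,(f(0)-f^*)>0. \tag{13}$$

In particular, if $N\ge1$ and $\dim Y\ge3N+1$, the worst-case relative error is at least $\omega^N/2$.

**Proof**

Let $\lambda=(\nu+K)/2$. Write $x=y+z$ with $y\in Y$ and $z\perp Y$. We use objectives of the form

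$$f(x)=f_1(y)+\frac\lambda2\|z\|^2. \tag{14}$$

Then $\theta(x,u)$ is the sum of $Tf_1(y)$ and a function of $(z,u)$ that does not depend on $f_1$. To answer an evaluation at $x^k=y^k+z^k$, it therefore suffices to specify $Tf_1$ near $y^k$.

*Choice of a basis.* We select orthonormal vectors $w_1,\dots,w_D$ in $Y$ while the method runs. When it names $x^k$, choose $w_k$ orthogonal to $w_1,\dots,w_{k-1}$ and to $y^1,\dots,y^k$. When it returns $\hat x=\hat y+\hat z$, choose the remaining vectors orthogonal also to $y^1,\dots,y^N,\hat y$. Each choice involves at most $D+N$ orthogonality conditions, so it is possible.

Let $W$ have columns $w_j$, and use the quadratic $h$ of Lemma 1 to define

$$f_0(y)=h(W^Ty)+\frac\lambda2\|y-WW^Ty\|^2,\qquad y\in Y.$$

This quadratic has an admissible Hessian and attains its minimum value $0$ at a point $\bar y$.

*The answers.* Since $w_j\perp y^k$ for $j\ge k$, the vectors $\xi^k=W^Ty^k$ and $\zeta^k=y^k-W\xi^k$ are known at step $k$, and $\xi^k_j=0$ for $j\ge k$. We have $g^k:=\nabla f_0(y^k)=v^k+a^k$, where

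$$v^k=\lambda\zeta^k+\sum_{j\le k}\frac{\partial h}{\partial\xi_j}(\xi^k)\,w_j,\qquad a^k=\sum_{j>k}\frac{\partial h}{\partial\xi_j}(\xi^k)\,w_j .$$

The vector $\zeta^k$ is orthogonal to every $w_j$. Hence $v^k\perp a^k$, and Lemma 1 gives $\|a^k\|<\tau\|v^k\|$.

The direction of $a^k$ depends on later choices. However, $v^k$, $\|a^k\|$, $\|g^k\|$ and $f_0(y^k)$ do not. We can therefore answer at step $k$ that $Tf_1$ coincides near $y^k$ with

$$\ell_k(y)=f_0(y^k)-\frac\gamma2\|g^k\|^2-\sqrt{\alpha\beta}\,\frac{\|g^k\|}{\|v^k\|}\,(v^k)^T(y-y^k). \tag{15}$$

If $y^k$ has occurred before, we reuse the earlier affine function instead.

*Consistency of the answers.* After the run, fix an index $k$ at which $y^k$ first occurs, and let $t=\|a^k\|/\|v^k\|<\tau$. If $t=0$, let $B=I$. Otherwise let $B$ act on the plane with orthonormal basis $v^k/\|v^k\|,\ a^k/\|a^k\|$ as

$$\frac1{\sqrt{1+t^2}}\begin{bmatrix}1+2t^2&-t\\-t&1\end{bmatrix},$$

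and let it be the identity on the orthogonal complement of this plane in $Y$. In both cases

$$Bg^k=\frac{\|g^k\|}{\|v^k\|}\,v^k .$$

The displayed matrix has eigenvalues $(\sqrt{1+t^2}+t)^{\pm1}$. Since $\sqrt{1+\tau^2}+\tau=\sqrt c$, all eigenvalues of $B$ lie in $(c^{-1/2},c^{1/2})$. It follows that

$$H_k:=\frac1\gamma\bigl(I+\sqrt{\alpha\beta}\,B\bigr)$$

is admissible. The function (15) is exactly the affine function of Lemma 2(b) for $y^k$ and $H_k$.

Apply Lemma 2 at each of the distinct points $y^k$. Use disjoint closed balls that contain none of $0,\hat y,\bar y$, except possibly as centers. We obtain $f_1\in\mathcal F\cap C^\infty$ whose penalty function gives all the announced answers. The method is deterministic, so on the objective (14) it returns $\hat x$.

*The error.* The functions $f_1$ and $f_0$ have the same values and gradients at $0,\hat y,\bar y$. Thus $\bar y$ minimizes $f$, and it is feasible because $A\bar y=0\le b$. Consequently $f^*=0$ and $f(0)=h(0)>0$. Also

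$$f(\hat x)\ge f_0(\hat y)\ge h(W^T\hat y).$$

The components of $W^T\hat y$ after the $N$th vanish, so (7) with $k=N+1$ gives (13). The last assertion follows by taking $D=2N$. □

Let $N(\varepsilon)$ be the least $N$ such that, for all dimensions and all $A$ and $b\ge0$, some $N$-evaluation method guarantees $f(\hat x)-f^*\le\varepsilon(f(0)-f^*)$ for every $f\in\mathcal F$.

**Corollary 1** (Evaluation complexity)

For $\kappa\ge4096$, $\gamma>1/\nu$ and $0<\varepsilon\le\frac12$,

$$\frac{\ln(1/\varepsilon)}{\ln(1/\omega)}\le N(\varepsilon)\le\Bigl\lceil\frac Q4\Bigl(1+\frac1c\Bigr)^2\ln\frac1\varepsilon\Bigr\rceil .$$

Hence $N(\varepsilon)=(1+O(\kappa^{-1/6}))\frac Q4\ln\frac1\varepsilon$, with an absolute implied constant.

**Proof**

The upper bound follows from Theorem 1. For the lower bound, let $D\to\infty$ in Theorem 2. The final formula follows from (6) and $c>\kappa$. □

**Remark 1**

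The threshold $4096$ matters only for the leading constant. For any $\kappa>1$, take $G=I$ and $q=(c-1)/(c+1)$ in Lemma 1. Then

$$\|g''\|<\frac{q^{k+1}}{\sqrt{1-q^2}}=\tau q^k\le\tau\|g'\|,$$

so Theorem 2 holds with $\omega$ replaced by $q^2$. This gives $N(\varepsilon)\ge\frac14(c-1)\ln(1/\varepsilon)$. Together with Theorem 1 and Corollary 1, it shows that $N(\varepsilon)$ is of order $Q\ln(1/\varepsilon)$ for all $\kappa\ge2$ and $\varepsilon\le\frac12$.

**Remark 2**

The hard problems can have nonzero multipliers. Given $\bar u\ge0$ with $\bar u^Tb=0$, add $-\bar u^TAx$ to (14). This term depends only on $z$ and is nonnegative on the feasible set. The answers about $Tf_1$, the solution $\bar y$ and the bound (13) are unchanged, and $\bar u$ is now an optimal multiplier.

## 3. The Gradient Projection Algorithm

The gradient projection algorithm of [5, Algorithm 1] moves from $(x,u)$ in the direction

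$$\bigl(\nabla_x\theta(x,u),\ (u+\nabla_u\theta(x,u))_+-u\bigr). \tag{16}$$

Its stepsize maximizes $\theta$ globally on the part of this line where the multiplier is nonnegative. For smooth $f\in\mathcal F$, every accumulation point is a Karush–Kuhn–Tucker point of (2) by [5, Theorem 5]. One might expect an exact line search to be at least as effective as the constant stepsize of Theorem 1. The following example shows that it can be slower by an unbounded factor.

**Theorem 3** (No uniform rate for exact line search)

Let $c>5+2\sqrt6$, which holds for every $\gamma>1/\nu$ when $\kappa\ge10$. Consider (2) in $R^4$ with the single constraint $x_4\le0$. There is a starting point $(x^0,u^0)$, with $x^0\ne0$ feasible and $u^0\ge0$, which has the following property. For every $N\ge1$ and $\varepsilon>0$ there is an $f\in\mathcal F\cap C^\infty$ such that the solution of (2) is $0$, while the first $N$ iterates of the algorithm (16) are uniquely defined and lie within distance $\varepsilon$ of $(x^0,u^0)$.

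**Proof**

Write $x=(y,z)\in R^3\times R$ and take

$$f(x)=f_1(y)+\frac\nu2z^2-z.$$

At $z=0$ and $u=1$, the $z$ and $u$ components of (16) vanish and $\theta=Tf_1(y)$. Starting from these values, the algorithm is therefore steepest ascent on $Tf_1$ with exact line search.

Let $e_1,e_2,e_3$ be the coordinate vectors of $R^3$, let $e=e_1+e_2+e_3$, and put

$$B_i=I-\tfrac13ee^T+e_ie_i^T,\qquad i=1,2,3.$$

Then $B_ie=e_i$. The eigenvalues of $B_i$ are $1$ and $1\pm\sqrt{2/3}$, so its condition number is $5+2\sqrt6<c$. We can thus choose $\mu>0$ such that all three matrices $(I+\mu B_i)/\gamma$ are admissible. Define

$$C=\frac{I+\mu B_3}\gamma,\qquad f_0(y)=\tfrac12y^TCy,\qquad y^0=C^{-1}e.$$

The function $Tf_0$ is a strictly concave quadratic with gradient $-\mu B_3Cy$. Our starting point is $x^0=(y^0,0)$, $u^0=1$.

We first construct the intended iterates, using a parameter $t\ge0$. Set $d^{-1}=e_2$. Given $y^k$ and $d^{k-1}$, let $g^k=Cy^k$ and $p^k=B_3g^k$. Let $\Pi_k$ be the orthogonal projector onto $\{p^k,d^{k-1}\}^\perp$, and define

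$$M_k=B_3+\Pi_k-(1-t)\frac{p^k(p^k)^T}{(p^k)^Tg^k},\qquad d^k=M_kg^k=tp^k+\Pi_kg^k. \tag{17}$$

Let $y^{k+1}$ maximize $Tf_0$ on the line $\Lambda_k$ through $y^k$ with direction $d^k$. Optimality gives $p^{k+1}\perp d^k$, and initially $p^0=e_3\perp d^{-1}$. Therefore

$$(M_k-B_3)d^{k-1}=0. \tag{18}$$

For $t=0$, induction gives $y^k=y^0$, $g^k=e$ and $p^k=e_3$ for all $k$. The pair $(M_k,d^k)$ alternates between $(B_1,e_1)$ and $(B_2,e_2)$. Along this sequence, $p^k$ and $d^{k-1}$ are linearly independent, $(p^k)^Tg^k=1$, and $d^k\ne0$. Any fixed number of steps of (17) is thus well defined and continuous in $t$ near $0$.

Choose $t>0$ so small that $y^0,\dots,y^N$ are nonzero and within $\varepsilon$ of $y^0$, and that $H_k:=(I+\mu M_k)/\gamma$ is admissible for $k<N$. Since $(p^k)^Td^k=t\|p^k\|^2>0$,

$$Tf_0(y^0)<Tf_0(y^1)<\dots<Tf_0(y^N).$$

In particular these points are distinct.

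Now apply Lemma 2(a) at each $y^k$ with $k<N$, taking

$$\varphi_k(y)=f_0(y)+\tfrac12(y-y^k)^T(H_k-C)(y-y^k).$$

Use disjoint closed balls of a common small radius $\delta$ that avoid $0$ and $y^N$. The resulting function $f_1\in\mathcal F\cap C^\infty$ is minimized at $0$, so $0$ solves (2). Moreover,

$$\nabla(Tf_1)(y^k)=-\mu M_kg^k=-\mu d^k .$$

Thus at $y^k$ the algorithm searches the line $\Lambda_k$.

It remains to verify that this search selects $y^{k+1}$. If $k+1<N$, then (18) shows that $\varphi_{k+1}-f_0$ and its gradient vanish on $\Lambda_k$. So for every $k<N$ we have $Tf_1=Tf_0$ on $\Lambda_k$, except possibly inside balls centered at points $y^j$ with $j\ne k+1$. There are two cases for such a ball.

Case I: $y^j\notin\Lambda_k$. For small $\delta$ the ball misses the line.

Case II: $y^j\in\Lambda_k$. Strict concavity gives $Tf_0(y^j)<Tf_0(y^{k+1})$. By the uniform convergence in Lemma 2(a), we have $Tf_1<Tf_0(y^{k+1})$ throughout the ball for small $\delta$.

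There are finitely many pairs $(j,k)$, so one $\delta$ serves for all of them. Then $y^{k+1}$ is the unique maximizer of $Tf_1$ on $\Lambda_k$ for every $k<N$, which completes the proof. □

The objectives in Theorems 2 and 3 are smooth, but their Hessians change rapidly near the points that the method visits. Our proofs therefore do not determine the complexity for randomized methods, or for objectives with a prescribed Lipschitz constant for the Hessian. They also do not cover methods that evaluate $f$ separately or use two values of $\gamma$, from which $f$ can be recovered.
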